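# Stochastic Averaging of Fully Coupled Discrete-Time Systems, with Applications to Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the discrete-time stochastic averaging theorem of Liu and Krstic to systems in which a slow state and a fast state drive each other. The perturbation is only assumed to be stationary and ergodic. No Lipschitz, mixing or contraction condition is imposed. First, we identify two average systems. An anticipative one governs almost sure convergence as the gain tends to zero. A smaller, causal one governs convergence in probability, and almost sure approximation outside an exponentially small set of gains. Second, we show that each describes exactly the limits attainable under vanishing disturbances, which gives a necessary and sufficient condition for robust averaging. An example shows that the exponential order of the exceptional set is optimal. Third, gains of order $1/k$ give stability and convergence on the infinite horizon, and more slowly decreasing gains do not. Finally, we prove stability of the whole closed loop in stochastic extremum seeking for dynamic plants, which Liu and Krstic left open. This requires a change of their probing signal.

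## I. Introduction

Averaging replaces a slowly moving state, driven by a rapidly varying signal, with the solution of an autonomous deterministic system. It underlies much of the theory of adaptive algorithms and stochastic approximation [2]–[4]. It is also the main tool in extremum seeking, where a probing signal is used to tune a plant without a model [5].

Liu and Krstic [1] study the recursion
$$X_{k+1}=X_k+\epsilon f(X_k,Y_{k+1}),\tag{1}$$
where $\{Y_k\}$ is ergodic and $f$ is continuous, bounded in $y$, and locally Lipschitz in $x$ uniformly in $y$. They prove that, almost surely as $\epsilon\to0$, the solution follows the average system for $O(1/\epsilon)$ steps. A weak form of exponential stability follows. The fast signal in (1) cannot depend on $X_k$, so a dynamic plant in the loop is excluded. For such plants they analyze a reduced model, and they leave the whole closed loop and stronger convergence for future work.

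Known results for coupled systems use additional structure.

- For fast Markov chains there are the Poisson equation method [4] and the differential inclusions of Borkar [6] and Yaji and Bhatnagar [7]. Non-Markov noise is treated in [3] under averaging hypotheses on the frozen process, in [8] when its conditional law is continuous in the infinite past, and in [9] for linear recursions under mixing-type conditions.
- For deterministic fast motion, inclusions built from invariant or occupational measures appear in [10], [11]. A discrete-time theorem with a uniform rate of averaging is given in [12]. Kifer gives criteria for convergence in measure with respect to initial conditions [13], and large deviations for hyperbolic and Markov fast motions [14].
- Almost sure averaging is known in continuous time for fast equations with an attracting random fixed point [15]. It can fail for expanding fast maps [16], [17, Sec. 7].

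In this paper we keep the ergodicity hypothesis of [1] and allow arbitrary continuous fast dynamics on a compact space. We proceed in four steps:

1. We define an anticipative and a causal average system.
2. We prove an averaging theorem for each, with an exponential bound in the causal case (Theorems 2 and 3).
3. We derive stability on finite and infinite horizons, without assuming that the iterates are bounded (Theorem 4).
4. We prove a converse and two sharpness results (Theorems 5–7).

For system (1) alone, weaker regularity and decreasing gains are within reach of classical methods [3]. What is new, to our knowledge, is the coupled theory under ergodicity alone, including the distinction between the two average systems and the size of the exceptional set.

Several ingredients come from earlier work. Our causal measures are the Markov measures of random dynamical systems [19]. Formula (A.2) is a conditional form of the semi-uniform ergodic theorem [20]. The corrector in the proof is a Cesàro substitute for the Poisson equation of [4]. The passage to infinite time follows the pseudotrajectory method [21], and the converse uses chattering as in averaged control [11]. The example adapts the parameter selection of [16], [17] to a synchronizing fast system. A related phenomenon for random matrix products is found in [18].

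Section II formulates the problem and Section III states the general results, which are proved in the Appendix. Sections IV and V treat extremum seeking for static maps and dynamic systems. Section VI concludes.

*Notation.* $|x|_{\mathcal A}$ is the distance from $x$ to $\mathcal A$, $\mathrm{Leb}$ is Lebesgue measure, and $[t]$ is the integer part of $t$. Functions of class $\mathcal{KL}$ are taken to be continuous.

## II. Problem Formulation of Fully Coupled Stochastic Averaging

Consider the system
$$X_{k+1}=X_k+\epsilon_k f(X_k,Z_k,Y_{k+1}),\qquad Z_{k+1}\sim Q(X_k,Z_k,Y_{k+1};\cdot).\tag{2}$$
Here $X_k\in\mathbb R^n$, the fast state $Z_k$ lies in a compact metric space $(\mathsf Z,d)$, and $Y_k$ lies in a standard Borel space. We speak of the *map case* when the probability kernel $Q$ is a point mass, so that $Z_{k+1}=g(X_k,Z_k,Y_{k+1})$. The gains are
$$\epsilon_k=\frac{\epsilon}{1+\kappa\epsilon k},\qquad 0<\epsilon\le1,\tag{3}$$
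with $\kappa\ge0$ fixed. System (1) is the case in which $\kappa=0$ and $\mathsf Z$ is a point.

**Assumption 1.** $f$ and $Q$ are measurable. For each $y$, $f$ is continuous and $Q$ is weakly continuous in $(x,z)$. For every $R$,
$$E\sup_{|x|\le R,\ z\in\mathsf Z}|f(x,z,Y_1)|<\infty .$$

**Assumption 2.** $\{Y_k\}_{k\in\mathbb Z}$ is stationary and ergodic.

Let $\tau$ be the shift on noise sequences, $\mathcal F_k=\sigma(Y_j:j\le k)$, and $\mathcal F_\infty=\sigma(Y_j:j\in\mathbb Z)$. A *solution* of (2) is adapted to some filtration $\mathcal G_k\supset\mathcal F_k$, and the second relation in (2) gives the law of $Z_{k+1}$ conditional on $\mathcal G_k\vee\mathcal F_\infty$.

A solution is *causal* if $E[\psi\mid\mathcal G_k]=E[\psi\mid\mathcal F_k]$ for all $k$ and all integrable $\mathcal F_\infty$-measurable $\psi$. Every solution with a deterministic initial state is causal for its natural filtration.

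Now freeze $x$. An $\mathcal F_\infty$-measurable random probability measure $\nu$ on $\mathsf Z$ is *invariant at $x$* if
$$\nu\circ\tau=\int Q(x,z,Y_1;\cdot)\,\nu(dz)\quad\text{a.s.}$$
Define
$$\bar F^{\rm a}(x)=\Big\{E\int f(x,z,Y_1)\,\nu(dz):\ \nu\text{ is invariant at }x\Big\}.$$
Define $\bar F^{\rm c}(x)\subset\bar F^{\rm a}(x)$ in the same way, using only $\mathcal F_0$-measurable $\nu$. The *anticipative* and *causal average systems* are
$$\dot\varphi(t)\in\bar F^{*}(\varphi(t)),\qquad *={\rm a}\ \text{ or }\ *={\rm c}.\tag{4}$$
Their solutions are absolutely continuous and satisfy (4) almost everywhere. A *$*$-solution* of (2) means any solution if $*={\rm a}$, and a causal solution if $*={\rm c}$.

**Lemma 1.** Under Assumptions 1 and 2, $\bar F^*$ is upper semicontinuous, with nonempty compact convex values. Moreover:

(i) In the map case, $\bar F^{\rm a}(x)$ is a single point if the diameter of $g(x,\cdot,Y_m)\circ\dots\circ g(x,\cdot,Y_1)(\mathsf Z)$ tends to zero in probability.

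(ii) If $\{Y_k\}$ is i.i.d., then $\bar F^{\rm c}(x)$ consists of the vectors $\int Ef(x,z,Y_1)\,\pi(dz)$, where $\pi$ is stationary for the Markov kernel $EQ(x,z,Y_1;\cdot)$.

*Proof.* See Appendix A.

Consequently (4) has local solutions, bounded solutions can be continued, and uniform limits of solutions are solutions [23]. Fix a nonempty compact set $K\subset\mathbb R^n$ and $T>0$.

**Assumption 3.** The solutions of (4) that start in $K$, on intervals $[0,T']\subset[0,T]$, are uniformly bounded.

Put $t_k=\sum_{j<k}\epsilon_j$, and let $X(t)$ be the linear interpolation with $X(t_k)=X_k$. Call an integer $s\ge0$ *admissible* if $s=0$ or $\kappa>0$. Define
$$e_s^*=\inf_\varphi\max_{0\le t\le T}|X(t_s+t)-\varphi(t)|,\qquad D^*_\epsilon=\sup\{e^*_s:\ s\text{ admissible},\ X_s\in K\}.$$
The infimum is over solutions of (4) on $[0,T]$ with $\varphi(0)\in K$, and $\sup\emptyset=0$. If $\kappa=0$, $K=\{X_0\}$ and the average solution $\varphi$ is unique, then $D^*_\epsilon=\max_{t\le T}|X(t)-\varphi(t)|$.

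**Remark II.1.** Some unbounded fast states are also covered. Suppose that $z\in\mathbb R^\ell$ and $|g(x,z,y)|\le\alpha_1(y)|z|+\alpha_2(y)$, with $E\log\alpha_1(Y_1)<0$ and $E\log^+\alpha_2(Y_1)<\infty$. For $r_0>0$, the recursion
$$\rho_{k+1}=\alpha_1(Y_{k+1})\rho_k+\alpha_2(Y_{k+1})+r_0$$
has a stationary $\mathcal F_k$-adapted solution with $\rho_k\ge r_0$ [24]. If $|Z_0|\le r_0$, then $Z_k/\rho_k$ stays in the unit ball and is driven by the ergodic sequence $(Y_{k+1},\rho_k)$. The supremum in Assumption 1 is then taken over $|z|\le\rho_0$.

## III. Statements of General Results

Assumptions 1 and 2 are in force throughout this section.

### A. Approximation results

**Theorem 2.** In the map case, let Assumption 3 hold for $*={\rm a}$. Then
$$\lim_{\epsilon\to0}\ \sup_{X_0\in K,\ Z_0\in\mathsf Z}D^{\rm a}_\epsilon=0\quad\text{a.s.}$$

**Theorem 3.** Let Assumption 3 hold for $*={\rm c}$, and let $\delta>0$. There are constants $c,C>0$ and an a.s. positive $\mathcal F_\infty$-measurable variable $\epsilon_*$ such that, for every $\epsilon$ and every causal solution,
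$$P\{D_\epsilon^{\rm c}>\delta,\ \epsilon\le\epsilon_*\}\le Ce^{-c/\epsilon}.\tag{5}$$
In particular:

(i) $D^{\rm c}_\epsilon\to0$ in probability, uniformly over causal solutions.

(ii) $D^{\rm c}_{\epsilon^{(j)}}\to0$ a.s. along every deterministic sequence with $\epsilon^{(j)}\log j\to0$.

(iii) In the map case with a fixed initial state, almost surely, for all sufficiently small $r$,
$$\mathrm{Leb}\{\epsilon\le r:\ D_\epsilon^{\rm c}>\delta\}\le e^{-c/(3r)}.$$

*Proof.* See Appendices B and C for both theorems.

**Remark III.1.** If $\mathsf Z$ is a point, both average systems reduce to $\dot\varphi=Ef(\varphi,Y_1)$. Theorem 2 then gives Lemma 1 of [1], from which the other averaging results there are derived, without Lipschitz continuity in $x$ or continuity and boundedness in $y$. Theorem 2 also holds when the law of $\{Y_k\}_{k\ge1}$ is absolutely continuous with respect to a stationary ergodic law. This includes the finite Markov chains and sampled Ornstein–Uhlenbeck processes of [1], from any starting point.

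**Remark III.2.** A random threshold in (5) is unavoidable, since the ergodic theorem has no universal rate [22]. Estimate (5) confines this slowness to one random variable, which depends on neither the gain nor the solution.

### B. Stability results

Fix $N>0$. Put $k_\epsilon=[N/\epsilon]$ if $\kappa=0$, and $k_\epsilon=\infty$ if $\kappa>0$.

**Theorem 4.** Let $\mathcal A$ be compact, $r>0$ and $\beta\in\mathcal{KL}$. Suppose that every solution of (4) with $|\varphi(0)|_{\mathcal A}\le r$ satisfies $|\varphi(t)|_{\mathcal A}\le\beta(|\varphi(0)|_{\mathcal A},t)$. For $\delta>0$, consider the property
$$|X_k|_{\mathcal A}\le\beta(|X_0|_{\mathcal A},t_k)+\delta\ \text{ for all }k\le k_\epsilon,\qquad\text{and }\ |X_k|_{\mathcal A}\to0\ \text{ if }\kappa>0.\tag{6}$$

(i) If $*={\rm a}$ in the map case, then almost surely there is $\epsilon_*>0$ such that (6) holds for all $\epsilon\le\epsilon_*$, all $|X_0|_{\mathcal A}\le r$ and all $Z_0$.

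(ii) If $*={\rm c}$, then there are $c,C,\epsilon_*$ as in Theorem 3 such that every causal solution with $|X_0|_{\mathcal A}\le r$ satisfies
$$P\{\text{(6) fails},\ \epsilon\le\epsilon_*\}\le Ce^{-c/\epsilon}.$$

*Proof.* See Appendix D.

The weak exponential stability of [1, Theorem 4] corresponds to $\mathcal A=\{0\}$, an exponential $\beta$, $\kappa=0$ and no fast state.

### C. Converse and sharpness results

A *disturbed* $*$-solution is defined like a $*$-solution, except that $f$ and $Q$ are evaluated at a $\mathcal G_k$-measurable pair $(X'_k,Z'_k)$ in place of $(X_k,Z_k)$. On the window $I_s=\{k\ge s:t_k\le t_s+T\}$, the *size* of the disturbance is
$$\eta_s=\max_{k\in I_s}|X'_k-X_k|+\sum_{k\in I_s}\epsilon_k\,d(Z'_k,Z_k).$$

**Theorem 5.** Let $\kappa=0$, $K=\{x_0\}$ and $*\in\{{\rm a},{\rm c}\}$, and let Assumption 3 hold. For a continuous $\varphi:[0,T]\to\mathbb R^n$ with $\varphi(0)=x_0$, the following are equivalent.

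(i) $\varphi$ solves (4).

(ii) There are disturbed $*$-solutions starting from $x_0$ such that $\eta_0\to0$ and $\max_{t\le T}|X(t)-\varphi(t)|\to0$ in probability as $\epsilon\to0$.

Hence all $*$-solutions from $x_0$ with vanishing gain and disturbance have a common limit in probability if and only if (4) has a unique solution from $x_0$ on $[0,T]$.

*Proof.* See Appendix E.

Next, the causal system cannot replace the anticipative one in Theorem 2, even for one fixed initial state and without disturbances.

**Theorem 6.** There is a $C^\infty$ system in the map case, with $n=2$, $\mathsf Z=\mathbb R/\mathbb Z$, $\kappa=0$, i.i.d. noise and zero initial state, that has the following properties for $K=\{0\}$ and $T=7$.

(i) For each $\epsilon$, the states $Z_1,Z_2,\dots$ are i.i.d. Any two frozen fast trajectories merge by time $k+1$ with probability at least $1-2^{-k}$. The causal average system is a globally exponentially stable affine differential equation.

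(ii) For some $C$, every noise realization and all small $r$,
$$\mathrm{Leb}\{\epsilon\le r:D^{\rm c}_\epsilon>1/2\}\ge e^{-C/r}.$$

(iii) There is a deterministic sequence $\epsilon^{(j)}\to0$, with $\epsilon^{(j)}\log j$ bounded, such that $D^{\rm c}_{\epsilon^{(j)}}>1/2$ infinitely often for every noise realization.

*Proof.* See Appendix F.

Finally, the decay $\epsilon_k=O(1/k)$ is necessary for the infinite-horizon part of Theorem 4.

**Theorem 7.** Let $\epsilon_k\in(0,1]$ be any nonincreasing sequence with $\sup_k k\epsilon_k=\infty$. There is a stationary ergodic $\{0,1\}$-valued process with $EY_1\le1/4$ such that, for every $\lambda\in(0,1]$ and $X_0\in[0,1]$, the recursion
$$X_{k+1}=X_k+\lambda\epsilon_k(Y_{k+1}-X_k)$$
satisfies $\limsup_kX_k=1$ a.s. Its average system is $\dot\varphi=EY_1-\varphi$.

*Proof.* See Appendix G.

## IV. Stochastic Extremum Seeking for a Static Map

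Let $J(\theta)=J^*+\frac12J''(\theta-\theta^*)^2$ with $J''>0$. We run the algorithm of [1] with the gains (3):
$$\hat\theta_{k+1}=\hat\theta_k-\epsilon_k\sin(v_{k+1})\big[J(\hat\theta_k+a\sin v_{k+1})+W_{k+1}\big].$$
Here $a>0$, and $\{v_k\}$ is i.i.d. with law $N(0,\sigma^2)$, $\sigma>0$. The measurement noise $\{W_k\}$ is stationary, ergodic, integrable and independent of $\{v_k\}$. It need not be bounded or centered.

The pair $(v_k,W_k)$ is ergodic, because the product of a mixing system and an ergodic system is ergodic. Put $\mu_2=E\sin^2v_1$. The odd moments of $\sin v_1$ vanish, so the average system is $\dot\varphi=-a\mu_2J''(\varphi-\theta^*)$. Theorem 4(i) gives the following result.

**Theorem 8.** Let $\kappa,r,\delta>0$. Almost surely, for all sufficiently small $\epsilon$ and all $|\hat\theta_0-\theta^*|\le r$, we have $\hat\theta_k\to\theta^*$ and
$$|\hat\theta_k-\theta^*|\le|\hat\theta_0-\theta^*|e^{-a\mu_2J''t_k}+\delta\quad\text{for all }k\ge0.$$

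Decreasing gains were used earlier with sinusoidal probing in [26]. Theorem 8 needs no boundedness assumption on the iterates.

## V. Stochastic Extremum Seeking for Dynamic Systems

Write the plant together with its control law as
$$z_{k+1}=\Phi(z_k,\hat\theta_k+a\sin v_{k+1}),\qquad y_{k+1}=h(z_k)+W_{k+1}.\tag{7}$$
The update law of [1], with $\varrho,w_1,w_2>0$ and the gains (3), is
$$\begin{aligned}\hat\theta_{k+1}&=\hat\theta_k+\epsilon_k\varrho\,\xi_k,\\ \xi_{k+1}&=\xi_k+\epsilon_kw_1\big[(y_{k+1}-\zeta_k)\sin v_{k+1}-\xi_k\big],\\ \zeta_{k+1}&=\zeta_k+\epsilon_kw_2(y_{k+1}-\zeta_k).\end{aligned}\tag{8}$$

With the i.i.d. probing signal of [1], this loop does not seek the extremum. Indeed, $y_{k+1}-\zeta_k$ is then independent of $v_{k+1}$. For bounded $h$ and $\xi_0=0$, it follows that $E\xi_k=0$ and $E\hat\theta_k=\hat\theta_0$ for all $k$, wherever the optimum lies. Theorem 11 of [1] concerns only the reduced model and is not contradicted.

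We therefore let the probing signal vary slowly, as in the deterministic design [5].

**Assumption 4.** $\Phi$ and $h$ are continuous. There are a compact set $\mathsf Z$, a compact interval $\Theta$ and a continuous $l:\Theta\to\mathsf Z$ such that $\Phi(\mathsf Z\times\Theta)\subset\mathsf Z$, and the iterates $\Phi(\cdot,\theta)^m(z)$ converge to $l(\theta)$ uniformly on $\mathsf Z\times\Theta$. The function $J=h\circ l$ is $C^3$, with $J'(\theta^*)=0$ and $J''(\theta^*)<0$ at an interior point $\theta^*$ of $\Theta$.

The conditions on $\Phi$ hold, with small $\mathsf Z$ and $\Theta$, for a smooth plant whose Jacobian $\partial_z\Phi$ at the optimal equilibrium has spectral radius less than one.

**Assumption 5.** $\{v_k\}$ is the stationary Markov chain that keeps its value with probability $1-q$ and is redrawn from $N(0,\sigma^2)$ with probability $q>0$. The noise $\{W_k\}$ is as in Section IV.

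Put $\chi=(\hat\theta,\xi,\zeta)$ and $Y_k=(v_k,W_k)$. For the moment, saturate the plant input to $\Theta$. Since $\{v_k\}$ is mixing, (7)–(8) is in the map case and satisfies Assumptions 1 and 2. We compare $\bar F^{\rm a}$ with the average field of the reduced model,
$$\bar f_0(\chi)=\begin{pmatrix}\varrho\xi\\ w_1\big(E[J(\hat\theta+a\sin v_1)\sin v_1]-\xi\big)\\ w_2\big(EJ(\hat\theta+a\sin v_1)+EW_1-\zeta\big)\end{pmatrix}.$$

*The reduced model.* This calculation follows [1]. We have
$$\Gamma_a(\theta):=\frac1aE[J(\theta+a\sin v_1)\sin v_1]=E\Big[\sin^2v_1\int_0^1J'(\theta+ua\sin v_1)\,du\Big].$$
Near $\theta^*$, this gives $\Gamma_a=\mu_2J'+O(a^2)$ and $\Gamma_a'=\mu_2J''+O(a)$. For small $a$, therefore, $\Gamma_a$ has a zero $\theta_a=\theta^*+O(a^2)$ with $\Gamma_a'(\theta_a)<0$.

Let $\chi_a=(\theta_a,0,\zeta_a)$ be the corresponding zero of $\bar f_0$. The Jacobian there has the Hurwitz characteristic polynomial
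$$(\lambda+w_2)\big(\lambda^2+w_1\lambda-\varrho w_1a\Gamma_a'(\theta_a)\big).$$
Hence there are an inner product, with norm $\|\cdot\|$, and constants $\gamma,r_1>0$ such that
$$\langle\chi-\chi_a,\bar f_0(\chi)\rangle\le-\gamma\|\chi-\chi_a\|^2\quad\text{for }\|\chi-\chi_a\|\le r_1.$$
We shrink $r_1$ so that $\hat\theta\pm a\in\Theta$ on this ball.

*The true average system.* Let $\nu$ be invariant at a point $\chi$ of the ball. The event $v_{-m+1}=\dots=v_1$ has probability at least $1-mq$. On this event, $\nu$ is supported on $\Phi(\cdot,\hat\theta+a\sin v_1)^m(\mathsf Z)$. Therefore
$$E\int|h(z)-J(\hat\theta+a\sin v_1)|\,\nu(dz)\le\sup_{\mathsf Z\times\Theta}\big|h(\Phi(\cdot,\theta)^m(z))-J(\theta)\big|+2mq\max_{\mathsf Z}|h|.$$
Also $E[(W_1-\zeta)\sin v_1]=0$. Taking $m$ large and then $q$ small, we see that $\bar F^{\rm a}(\chi)$ lies within a distance $\rho(q)$ of $\bar f_0(\chi)$, uniformly on the ball, where $\rho(q)\to0$ as $q\to0$.

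*Stability.* Inside the ball, solutions of the anticipative system satisfy
$$\frac{d}{dt}\|\varphi-\chi_a\|\le-\gamma\|\varphi-\chi_a\|+\rho(q)\quad\text{a.e.}$$
Let $\mathcal A=\{\|\chi-\chi_a\|\le\rho(q)/\gamma\}$, with $q$ so small that $\rho(q)/\gamma\le r_1/8$. In the norm $\|\cdot\|$, solutions starting within $r_1/2$ of $\mathcal A$ obey $|\varphi(t)|_{\mathcal A}\le e^{-\gamma t}|\varphi(0)|_{\mathcal A}$.

Apply Theorem 4(i), after a linear change of coordinates, with a tolerance $\delta'\le r_1/8$. For $\|\chi_0-\chi_a\|\le r_1/2$ it gives
$$\|\chi_k-\chi_a\|\le e^{-\gamma t_k}\|\chi_0-\chi_a\|+\rho(q)/\gamma+\delta'<r_1,\qquad k\le k_\epsilon .$$
Thus the saturation is never active on this horizon, and we have proved the following theorem.

**Theorem 9.** Consider the closed loop (7)–(8) under Assumptions 4 and 5, with $\kappa\ge0$. For each sufficiently small $a>0$ there are $r,c,\gamma>0$ with the following property. For every $\delta>0$ there is $q^*>0$ such that, for each $q\in(0,q^*)$, almost surely, for all sufficiently small $\epsilon$, all $z_0\in\mathsf Z$ and all $|\chi_0-\chi_a|\le r$,
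$$z_k\in\mathsf Z,\qquad|\chi_k-\chi_a|\le c|\chi_0-\chi_a|e^{-\gamma t_k}+\delta\qquad\text{for all }k\le k_\epsilon.$$
In particular, if $\kappa>0$, then $\limsup_k|\hat\theta_k-\theta^*|\le O(a^2)+\delta$.

**Remark V.1.** The argument uses neither uniqueness nor smoothness of the plant's stationary response to the random input. The set-valued average system makes both unnecessary.

## VI. Concluding Remarks

Ergodicity of the perturbation suffices for averaging in fully coupled discrete-time systems. The appropriate average system depends on the mode of convergence, because a statement about all small gains includes gains selected with knowledge of the future noise. Gains that violate the causal approximation are exponentially rare, but they can occur.

Our converse concerns averaging under vanishing disturbances. We do not claim that uniqueness for (4) is necessary for the convergence of one particular undisturbed trajectory. Noncompact fast states beyond Remark II.1 are also left open.

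## Appendix: Proofs of the General Results

Put $\mathcal F_k^{\rm c}=\mathcal F_k$ and $\mathcal F_k^{\rm a}=\mathcal F_\infty$. When $*={\rm a}$, replace $\mathcal G_k$ by $\mathcal G_k\vee\mathcal F_\infty$. In both cases,
$$E[\psi\mid\mathcal G_k]=E[\psi\mid\mathcal F_k^*]$$
for every integrable function $\psi$ of the noise sequence. For such functions we write $\psi_k=\psi\circ\tau^k$.

### A. Proof of Lemma 1: the average systems

Let $B\subset\mathbb R^n$ be a closed ball, and let $\|\cdot\|$ now denote the supremum norm on $B\times\mathsf Z$. On $L^1(\mathcal F^*_0;C(B\times\mathsf Z))$ define the operator
$$(\Pi u)(x,z)=E\Big[\int(u\circ\tau)(x,z')\,Q(x,z,Y_1;dz')\ \Big|\ \mathcal F_0^*\Big].$$
It has norm at most one, and it acts on vectors by coordinates. Conditional expectations are taken in the separable Banach space $C(B\times\mathsf Z)$, and are simply omitted when $*={\rm a}$.

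Put $\hat f=E[f(\cdot,\cdot,Y_1)\mid\mathcal F_0^*]$ and
$$A^m=\frac1m\sum_{j=0}^{m-1}\Pi^j\hat f,\qquad u^m=\sum_{j=0}^{m-1}\Big(1-\frac{j+1}m\Big)\Pi^j\hat f.$$
Comparing coefficients gives
$$\hat f+\Pi u^m=A^m+u^m.\tag{A.1}$$
Let $\Lambda^m(x,p)=\max_zp\cdot A^m(x,z)$ and $H^m(x,p)=E\Lambda^m(x,p)$. The function $H^m$ is continuous by dominated convergence. We claim that
$$\max_{v\in\bar F^*(x)}p\cdot v=\inf_mH^m(x,p)=\lim_{m\to\infty}H^m(x,p).\tag{A.2}$$

Fix $x\in B$. Let $\mathcal N$ be the convex set of $\mathcal F_0^*$-measurable random probability measures on $\mathsf Z$. Since $\mathsf Z$ is compact, $\mathcal N$ is compact in the topology generated by the pairings $\langle\nu,u\rangle=E\int u\,d\nu$, $u\in L^1(\mathcal F_0^*;C(\mathsf Z))$. This is the compactness theorem for Young measures [25].

By stationarity, $\langle\nu,\Pi u\rangle=\langle\Pi'\nu,u\rangle$, where
$$\Pi'\nu=\Big(\int Q(x,z,Y_1;\cdot)\,\nu(dz)\Big)\circ\tau^{-1}\in\mathcal N.$$
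The invariant measures in $\mathcal N$ are thus the fixed points of the continuous affine map $\Pi'$. They form a compact convex set, and so does its image $\bar F^*(x)$. For invariant $\nu$,
$$\langle\nu,p\cdot\hat f\rangle=\langle\nu,p\cdot A^m\rangle\le H^m(x,p).$$

Conversely, let $\nu^m$ be the point mass at an $\mathcal F^*_0$-measurable maximizer of $p\cdot A^m(x,\cdot)$. Put $\bar\nu^m=m^{-1}\sum_{j<m}(\Pi')^j\nu^m$. Then
$$\langle\bar\nu^m,p\cdot\hat f\rangle=H^m(x,p),\qquad|\langle\bar\nu^m,\Pi u-u\rangle|\le\frac2mE\|u\|.$$
Take a cluster point along a subsequence that realizes $\limsup_mH^m(x,p)$. It is invariant and attains this value. This proves nonemptiness and (A.2).

By (A.2), the support function of $\bar F^*$ is upper semicontinuous in $x$. Hence $\bar F^*$ has a closed graph. It is locally bounded by Assumption 1, so it is upper semicontinuous.

For (i), let $\nu,\nu'$ be invariant. Both $\nu\circ\tau^m$ and $\nu'\circ\tau^m$ are supported on the stated image, so their Wasserstein distance tends to zero in probability. The law of this distance does not depend on $m$. Hence $\nu=\nu'$.

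For (ii), $\hat f$ is deterministic, and $\Pi$ acts on deterministic functions as the stated Markov kernel. The preceding argument, applied to deterministic measures, shows that the set in (ii) is compact and convex with support function $\lim_mH^m$. ∎

### B. An estimate on one window

**Lemma 10.** Let Assumptions 1–3 hold and let $\delta>0$. There are $\eta,c,C>0$ and an a.s. positive $\mathcal F_\infty$-measurable $\epsilon_*$ such that, for every $\epsilon$, every admissible $s$ and every disturbed $*$-solution,
$$P\{X_s\in K,\ \eta_s\le\eta,\ \epsilon_s\le\epsilon_*,\ e_s^*>\delta\}\le Ce^{-c/\epsilon_s}.$$
In the map case with $*={\rm a}$, outside one fixed null set of noise sequences, no trajectory satisfies these four conditions.

*Proof.* Let $\bar s=\max I_s$. Note that $\sum_{k\in I_s}\epsilon_k\le T+1$.

*Step 1: weighted ergodic sums.* For integrable $\psi$, put
$$\Delta(\psi)=\max_{l\in I_s}\Big|\sum_{k=s}^l\epsilon_k(\psi_k-E\psi)\Big|.$$
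There is $C_0=C_0(\kappa,T)$ such that $\bar s+1\le C_0/\epsilon_s$. This is clear if $\kappa=0$, since then $s=0$. If $\kappa>0$, then $1/\epsilon_k=1/\epsilon+\kappa k$, and comparison with an integral gives $T\ge\kappa^{-1}\log(\epsilon_s/\epsilon_{\bar s})$. Hence $\kappa\bar s\le1/\epsilon_{\bar s}\le e^{\kappa T}/\epsilon_s$.

Summation by parts now yields
$$\Delta(\psi)\le2\epsilon_s\max_{l\le C_0/\epsilon_s}\Big|\sum_{k=0}^{l-1}(\psi_k-E\psi)\Big|.$$
By Birkhoff's theorem, almost surely $\Delta(\psi)\to0$ as $\epsilon_s\to0$, uniformly over $\epsilon$ and admissible $s$.

*Step 2: a martingale decomposition.* Choose $R$ so that $|\varphi|<R$ for all solutions in Assumption 3, and take $B=\{|x|\le R+2\}$. Write $V_k=(X_k',Z_k')$. If $X'_k\in B$, define $M_k^m$ by
$$f(V_k,Y_{k+1})=A_k^m(V_k)+u_k^m(V_k)-u^m_{k+1}(X'_k,Z_{k+1})+M^m_k.\tag{A.3}$$
Otherwise put $M_k^m=0$.

On $\{X'_k\in B\}$, condition first on $\mathcal G_k\vee\mathcal F_\infty$ and then on $\mathcal G_k$. This gives
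$$E\big[f(V_k,Y_{k+1})+u^m_{k+1}(X_k',Z_{k+1})\mid\mathcal G_k\big]=(\hat f+\Pi u^m)_k(V_k).$$
By (A.1), $E[M_k^m\mid\mathcal G_k]=0$. In the map case with $*={\rm a}$, no conditioning is involved and $M_k^m=0$ identically.

Put $N^m=\max_{l\in I_s}|\sum_{k=s}^l\epsilon_kM_k^m|$. We have $|M_k^m|\le b^m_k$, where
$$b=\|f(\cdot,\cdot,Y_1)\|,\qquad b^m=b+\|A^m\|+\|u^m\|+\|u^m\|\circ\tau.$$
The variable $b^m$ is integrable and $\mathcal F_1^*$-measurable. The martingale differences
$$\tilde M_k=M_k^m1_{\{b_k^m\le L\}}-E\big[M_k^m1_{\{b_k^m\le L\}}\mid\mathcal G_k\big]$$
are bounded by $2L$. Moreover $|M_k^m-\tilde M_k|\le\tilde b_k$, where
$$\tilde b=b^m1_{\{b^m>L\}}+E\big[b^m1_{\{b^m>L\}}\mid\mathcal F_0^*\big].$$

Given $\alpha>0$, choose $L$ with $(T+1)E\tilde b\le\alpha/4$. By Step 1, $\sum_{k\in I_s}\epsilon_k\tilde b_k\le\alpha/2$ whenever $\epsilon_s$ is below an a.s. positive threshold $\epsilon_{m,\alpha}$ that is a function of the noise. Since $\sum_{k\in I_s}\epsilon_k^2\le(T+1)\epsilon_s$, the maximal Azuma–Hoeffding inequality, applied to each coordinate, gives
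$$P\{N^m>\alpha,\ \epsilon_s\le\epsilon_{m,\alpha}\}\le2n\exp\Big(-\frac{\alpha^2}{32nL^2(T+1)\epsilon_s}\Big).\tag{A.4}$$

*Step 3: a pathwise claim.* Give $B\times\mathsf Z$ the sum metric. For $L\in\mathbb N$, let $w^{m,L}$ be the least number such that
$$|u^m(v)-u^m(v')|+|A^m(v)-A^m(v')|\le w^{m,L}+L\operatorname{dist}(v,v')\quad\text{for all }v,v'.$$
Uniform continuity and dominated convergence give $Ew^{m,L}\to0$ as $L\to\infty$. Let $\Psi$ be the countable family consisting of $b$, all $\|u^m\|$, all $w^{m,L}$, and all $\Lambda^m(x,p)$ with rational $x\in B$ and rational $p$.

*Claim.* Take any sequence of sample paths with $X_s\in K$, each with its own $\epsilon$, $s$ and noise realization. If $\epsilon_s$, $\eta_s$, every $\Delta(\psi)$ with $\psi\in\Psi$, and every $N^m$ tend to zero, then $e_s^*\to0$.

It suffices to prove this along a subsequence. First, for $\psi\in\Psi$,
$$\max_{k\in I_s}\epsilon_k|\psi_k|\le2\Delta(\psi)+\epsilon_s|E\psi|\to0.\tag{A.5}$$
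Let $k^*$ be the first $k\in I_s$ with $|X_k|>R+1$, or $k^*=\bar s$ if there is none. By (A.5) for $b$, we have $|X_{k^*}|\le R+1+o(1)$. So eventually $X'_k\in B$ for $s\le k\le k^*$, and
$$|X_l-X_i|\le(t_l-t_i)Eb+2\Delta(b),\qquad s\le i\le l\le k^*+1.$$
By the Arzelà–Ascoli argument, along a subsequence the paths $X((t_s+t)\wedge t_{k^*})$ converge uniformly on $[0,T]$ to a Lipschitz function $\varphi$ with $\varphi(0)\in K$. We may also assume that $t_{k^*}-t_s\to T'$.

We show that the corrector terms in (A.3) are negligible, uniformly in $s\le i<l\le k^*$. By (3), $\epsilon_k-\epsilon_{k+1}=\kappa\epsilon_k\epsilon_{k+1}$, and so $\epsilon_k\le(1+\kappa)\epsilon_{k+1}$. Summation by parts and (A.5) give
$$\Big|\sum_{k=i}^{l-1}\epsilon_k\big[u_k^m(V_k)-u^m_{k+1}(V_{k+1})\big]\Big|\le(2+\kappa)\max_{k\in I_s}\epsilon_k\|u_k^m\|+\kappa\epsilon_s\sum_{k\in I_s}\epsilon_k\|u^m_k\|\to0.$$
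Also,
$$\begin{aligned}\sum_{k=i}^{l-1}\epsilon_k\big|u^m_{k+1}(V_{k+1})-u^m_{k+1}(X'_k,Z_{k+1})\big|&\le\sum_{k=i}^{l-1}\epsilon_k\Big[w^{m,L}_{k+1}+L\big(2\eta_s+\epsilon_kb_k+d(Z'_{k+1},Z_{k+1})\big)\Big]\\&\le(1+\kappa)(T+1)Ew^{m,L}+o(1).\end{aligned}$$
Since $L$ is arbitrary, (A.3) implies that for each $m$
$$X_l-X_i=\sum_{k=i}^{l-1}\epsilon_kA_k^m(V_k)+o(1).$$

For rational $x\in B$ and rational $p$,
$$p\cdot A_k^m(V_k)\le\Lambda_k^m(x,p)+|p|\big(w_k^{m,L}+L|X'_k-x|\big).$$
Sum with the weights $\epsilon_k$ and pass to the limit. For $0\le t<t'\le T'$ we obtain
$$p\cdot(\varphi(t')-\varphi(t))\le\int_t^{t'}\Big[H^m(x,p)+|p|\big(Ew^{m,L}+L|\varphi(r)-x|\big)\Big]dr.$$
At a point $t$ of differentiability, divide by $t'-t$ and let $t'\downarrow t$. Then let $x\to\varphi(t)$, $L\to\infty$ and $m\to\infty$, in this order. By (A.2),
$$p\cdot\dot\varphi(t)\le\max_{v\in\bar F^*(\varphi(t))}p\cdot v\quad\text{for all rational }p.$$
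Thus $\varphi$ solves (4) on $[0,T']$, and hence $|\varphi(T')|<R$. This excludes $|X_{k^*}|>R+1$ eventually, so $k^*=\bar s$ and $T'=T$. The last partial step is at most $\epsilon_{\bar s}b_{\bar s}\to0$. The Claim follows.

*Step 4: conclusion.* Enumerate the countably many quantities in the Claim. There is $j$ such that $e_s^*\le\delta$ whenever $X_s\in K$ and the first $j$ quantities are at most $1/j$. Otherwise, one counterexample for each $j$ would give a sequence contradicting the Claim.

Take $\eta=\alpha=1/j$. Let $\epsilon_*$ be the minimum of $1/j$ and the finitely many thresholds supplied by Steps 1 and 2. On the event in the lemma, one of finitely many $N^m$ exceeds $\alpha$, and (A.4) applies. In the map case with $*={\rm a}$, all $N^m$ vanish, which proves the last assertion. ∎

### C. Proofs of Theorems 2 and 3: approximation

Since $\epsilon_s\le\epsilon$, Theorem 2 follows from the last assertion of Lemma 10, applied with $\delta=1,1/2,1/3,\dots$.

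For (5), sum the bound of Lemma 10 over admissible $s$. When $\kappa>0$, use
$$\sum_{s\ge0}e^{-c/\epsilon_s}=\frac{e^{-c/\epsilon}}{1-e^{-c\kappa}}.\tag{A.6}$$
Part (i) follows because $P\{\epsilon_*<\epsilon\}\to0$. Part (ii) follows from the Borel–Cantelli lemma, since $\sum_je^{-c/\epsilon^{(j)}}<\infty$ for every $c>0$.

For (iii), the error is jointly measurable in $\epsilon$ and the noise. Put
$$\ell_j=\mathrm{Leb}\{\epsilon\le\min(1/j,\epsilon_*):D_\epsilon^{\rm c}>\delta\}.$$
Fubini's theorem and (5) give $E\ell_j\le Ce^{-cj}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\ell_j\le e^{-cj/2}$ for all large $j$. For small $r$, take $j=[1/r]$. ∎

### D. Proof of Theorem 4: stability

Let $K=\{|x|_{\mathcal A}\le r\}$. Assumption 3 then holds for every $T$. The function $\beta$ is uniformly continuous on $[0,2r]\times[0,\infty)$. We can therefore choose $\rho\in(0,r/3]$ such that
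$$\beta(3\rho,0)+\rho\le\delta,\qquad\beta(u+\rho,t)+\rho\le\beta(u,t)+\delta\quad(0\le u\le r,\ t\ge0).$$
Choose $T\ge\max(N,2)$ with $\beta(r,T-1)\le\rho$.

Suppose that $D^*_\epsilon\le\rho$. The first window gives the inequality in (6) for $t_k\le T$. This is all that is needed when $\kappa=0$.

Let $\kappa>0$. The last index $s_1$ of the first window has $t_{s_1}>T-1$, so $|X_{s_1}|_{\mathcal A}\le2\rho$ and $X_{s_1}\in K$. On $I_{s_1}$, the trajectory is within $\rho$ of a solution with $|\varphi(0)|_{\mathcal A}\le3\rho$. It therefore stays within $\delta$ of $\mathcal A$, and it ends the window within $2\rho$ of $\mathcal A$. Induction gives the inequality for all $k$, and shows that $X_k\in K$ infinitely often.

For convergence, let $\rho_j,T_j$ be the above choices for the tolerance $1/j$. Since $\epsilon_s\to0$, Lemma 10 shows that almost surely, for every $j$ and all large $s$,
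$$X_s\in K\quad\Longrightarrow\quad e^*_s\le\rho_j\ \text{ for the window length }T_j.$$
In case (i), this holds for all trajectories outside one null set. In case (ii), it follows from (A.6) and the Borel–Cantelli lemma. Restarting the induction at a late visit to $K$ gives $\limsup_k|X_k|_{\mathcal A}\le1/j$ for every $j$.

Thus (6) holds on $\{D^*_\epsilon\le\rho\}$, up to the null sets just described. Theorems 2 and 3 complete the proof. ∎

### E. Proof of Theorem 5: the converse

If (ii) holds, Lemma 10 gives $e^*_0\to0$ in probability. The solution set of (4) is closed, so (i) follows.

For the converse, first let $v$ be an extreme point of $\bar F^*(x)$, represented by an invariant $\nu\in\mathcal N$. Draw $Z_0$ from $\nu$ and run the fast dynamics with $x$ frozen. The resulting sequence is jointly stationary with the noise. By Birkhoff's theorem, the averages of $f(x,Z_k,Y_{k+1})$ converge a.s. and in $L^1$ to a random vector $\bar v$ with mean $v$.

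Now average (A.3) along this sequence. The corrector terms telescope. The $M_k^m$ are uniformly integrable martingale differences, so their averages tend to zero in $L^1$. Since $p\cdot A_k^m(x,Z_k)\le\Lambda^m_k(x,p)$, we get $p\cdot\bar v\le H^m(x,p)$ a.s. By (A.2), $\bar v\in\bar F^*(x)$ a.s. Its mean is an extreme point, so
$$\bar v=v\quad\text{a.s.}\tag{A.7}$$

Let $\varphi$ solve (4), and let $\alpha>0$. Partition $[0,T]$ into short intervals. On each interval, the mean of $\dot\varphi$ lies in the convex hull of the compact set $\bigcup_t\bar F^*(\varphi(t))$, the union being over that interval. The mean is therefore a finite convex combination of extreme points of these sets. Subdivide the interval according to the weights.

This gives finitely many intervals $J_i$, points $x_i$, and extreme points $v_i$ of $\bar F^*(x_i)$ with representing measures $\nu^i$. Let $\tilde\varphi$ start at $x_0$ and have slope $v_i$ on $J_i$. It agrees with $\varphi$ at the points of the first partition. If that partition is fine enough, then
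$$|\tilde\varphi-\varphi|\le\alpha\ \text{ on }[0,T],\qquad|x_i-\varphi|\le\alpha\ \text{ on }J_i.$$

For $\epsilon k\in J_i$, set $X'_k=x_i$. At the first such $k$, draw $Z_k'$ from $\nu^i\circ\tau^k$, using randomization independent of the noise and of earlier draws. At all other steps, set $Z'_k=Z_k$. This defines a disturbed $*$-solution, because $\nu^i\circ\tau^k$ is $\mathcal F_k^*$-measurable.

On each $J_i$ the fast process is a segment of the stationary sequence considered above. By (A.7), $X\to\tilde\varphi$ uniformly in probability. The finitely many redraws contribute $O(\epsilon)$ to the size, so $\eta_0\le2\alpha+o(1)$ in probability. Letting $\alpha\to0$ sufficiently slowly with $\epsilon$ proves (ii).

The final assertion follows from this equivalence and Lemma 10. ∎

### F. Proof of Theorem 6: exceptional gains

Choose a smooth nondecreasing $G:\mathbb R\to\mathbb R$ with
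$$G(z+1)=G(z)+2,\qquad G(0)=0,\qquad G=2\ \text{ on }[1/4,1].$$
Choose a smooth $1$-periodic $h$ with mean zero, $|h|\le1$, and $h=1$ on $[0,1/4]$. Let the $Y_k$ be i.i.d. uniform on $[0,1)$. Consider
$$\begin{aligned}X^{(1)}_{k+1}&=X^{(1)}_k+\epsilon\,(10-X_k^{(1)}),\\X^{(2)}_{k+1}&=X_k^{(2)}+\epsilon\,(h(Z_k)-X^{(2)}_k),\\Z_{k+1}&=G(Z_k)+X_k^{(1)}+Y_{k+1}\pmod 1.\end{aligned}$$

(i) Given the past, $Z_{k+1}$ is uniform. By Lemma 1(ii), the causal average system is
$$\dot\varphi^{(1)}=10-\varphi^{(1)},\qquad\dot\varphi^{(2)}=-\varphi^{(2)}.$$
In particular $\varphi^{(2)}\equiv0$. At each time $k\ge1$, two frozen trajectories both lie in the arc $[1/4,1]$ with conditional probability at least $1/2$. They then merge at the next step.

(ii) Fix any noise realization and lift the recursion for $Z_k$ to $\mathbb R$. Since $X_k^{(1)}=10(1-(1-\epsilon)^k)$, every $Z_k$ is a continuous nondecreasing function of $\epsilon$.

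As $\epsilon$ crosses $[1/m,2/m]$, the increase of $X_m^{(1)}$ tends to $10(e^{-1}-e^{-2})>2$ as $m\to\infty$. For large $m$, therefore, $Z_{m+1}$ increases by at least $2$ across this interval.

Suppose that $Z_k$ increases by at least $2$ across a compact interval of gains. Then it maps some compact subinterval onto $[j,j+1/4]$ for an integer $j$. Across this subinterval, $G(Z_k)$ increases by $2$, so $Z_{k+1}$ increases by at least $2$. The nested intervals obtained by induction contain a gain $\bar\epsilon\in[1/m,2/m]$ for which $h(Z_k)=1$ for all $k>m$. At this gain, $X_k^{(2)}\to1$ and
$$X^{(2)}_{3m+1}\ge1-2(1-1/m)^{2m}\ge1-2e^{-2}>0.7.$$

The slow state remains in $[0,10]\times[-1,1]$. On this set, the one-step map has derivatives in the state and in $\epsilon$ that are bounded uniformly in the noise. Hence $|\partial_\epsilon X^{(2)}_{3m+1}|\le e^{C_1m}$. For a constant $C_2>0$ and all large $m$, every gain within $e^{-C_2m}$ of $\bar\epsilon$ therefore satisfies $X^{(2)}_{3m+1}>1/2$ and $\epsilon(3m+1)\le7$. Such gains have $D^{\rm c}_\epsilon>1/2$. Taking $m=\lceil2/r\rceil$ proves (ii).

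(iii) For each large $m$, take a grid of mesh $e^{-C_2m}$ in $[1/m,2/m]$, and list these grids in order of $m$. A point of the $m$th grid has an index $j$ with $\log j=O(m)$, so $\epsilon^{(j)}\log j$ is bounded. By the preceding paragraph, each grid contains a gain with $D^{\rm c}_\epsilon>1/2$. ∎

### G. Proof of Theorem 7: slower gains

We use a tower construction of the kind familiar from slow convergence in the ergodic theorem [22].

For large $k$, Bertrand's postulate gives a prime $p\in[k/6,k/3]$, and then $p\,\epsilon_{3p}\ge k\epsilon_k/6$. We can therefore choose increasing primes $p_j$ with $p_j\epsilon_{3p_j}\ge j2^{j+3}$ for $j\ge1$. Put $\ell_j=\lceil j/\epsilon_{3p_j}\rceil$, so that $\ell_j/p_j\le2^{-j-2}$.

Let the $U_j$ be independent and uniform on $\mathbb Z/p_j\mathbb Z$. Set $Y_k=1$ if $(k+U_j)\bmod p_j<\ell_j$ for some $j$, and $Y_k=0$ otherwise. By the Chinese remainder theorem, translation by $(1,1,\dots)$ on $\prod_j\mathbb Z/p_j\mathbb Z$ has dense orbits, and it is therefore ergodic. So $\{Y_k\}$ is stationary and ergodic, with $EY_1\le\sum_j\ell_j/p_j\le1/4$.

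For every $j$, the interval $[p_j,3p_j]$ contains $\ell_j$ consecutive ones. The iterates stay in $[0,1]$. At the end of this run,
$$1-X_k\le(1-\lambda\epsilon_{3p_j})^{\ell_j}\le e^{-\lambda j}.$$
Hence $\limsup_kX_k=1$. ∎
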